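# Generalized Pareto Tree Search: Quasi-Polynomial Evaluation Bounds for Bounded Integer Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme Value Theory has improved Monte Carlo Tree Search (MCTS) in classical planning, but it has been unclear whether its tail model makes a goal provably easier to find. Previous work (Asai and Wissow 2024) modeled the heuristic values under each node by a Generalized Pareto (GP) distribution, fixed its shape, and analyzed the regret of a single bandit. This paper analyzes the whole search.

We consider complete trees whose leaves carry integer heuristic values of at most $R$. We assume that the values in every subtree match some GP tail within a factor $C$, down to the resolution of one leaf, where $C$ is at least $R$, the depth and the branching factor. The GP parameters are unknown and may differ between nodes.

We propose Nested GP Search and prove that it finds a goal in $C^{O(\log R)}$ expected evaluations if no tail is heavy, and in $C^{O(\log^2R)}$ for arbitrary shapes. We also prove that in the worst case every algorithm needs $C^{\Omega(\log R)}$ and $C^{\Omega(\log^2R/\log\log R)}$ evaluations, respectively.

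## 1 Introduction

Asai and Wissow (2024) recently proposed Extreme Value Theory (EVT) as a basis for MCTS in classical planning. They treat the heuristic values below a node as a dataset. A planner cares about the best values in this dataset, and the natural model for those is the GP distribution (Pickands 1975; Balkema and de Haan 1974). Because GP parameters are hard to estimate, they specialized to the Uniform distribution. Under a fixed evaluation budget, their bandit UCB1-Uniform solved more instances than Greedy Best First Search (GBFS) and the Gaussian bandit UCB1-Normal2 (Wissow and Asai 2024).

Their guarantee concerns the regret of one bandit with i.i.d. rewards, which leaves two questions. The first is whether the model helps at all: if every subtree really has a GP tail, can an exponentially rare goal be found without exponential effort? The second is whether their focus on short tails matters for the difficulty of search.

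This paper answers both questions for search by rollouts in a complete tree with integer heuristic values in $[0,R]$. Suppose that every subtree fits its own unknown GP tail within a factor $C$ (Def. 3), where $C$ also bounds $R$, the depth and the branching factor. We prove the following bounds on the worst-case expected number of evaluations.

| Shapes allowed | Nested GP Search (Thm. 1) | Every algorithm (Thm. 2) |
|---|---|---|
| $\xi\le0$ | $C^{O(\log R)}$ | $C^{\Omega(\log R)}$ |
| any $\xi\in\mathbb R$ | $C^{O(\log^2R)}$ | $C^{\Omega(\log^2R/\log\log R)}$ |

When $C$ is polynomial in the size of the instance, both upper bounds are quasi-polynomial. They need no independence between leaves and no relation between $h$ and the true cost-to-go. In contrast, blind rollouts and UCB1-Uniform applied to rollouts can need $C^{\Omega(R)}$ evaluations (Sec. 3). The table also shows that heavy tails make search superpolynomially harder. To our knowledge, these are the first bounds on total search effort under this model.

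The algorithm alternates extrapolation and search. A fitted tail predicts values somewhat rarer than those observed. This prediction steers a search that observes such values, and the observations repair the fit.

## 2 Preliminaries

### 2.1 Tree Search with Rollouts

**Definition 1 (Task).** A task is a complete $b$-ary tree of depth $D\ge1$ with a value $h(\ell)\in\{0,\dots,R\}$ at each leaf $\ell$, where $b,R\ge2$. The leaves with $h(\ell)=0$ are *goals*, and at least one exists. An algorithm knows $b,D,R$. It adaptively *evaluates* leaves to learn their values, and must eventually evaluate a goal. Its cost is the expected number of evaluations.

A *rollout* from a node $n$ takes uniformly random actions down to a leaf and evaluates it. Random-walk planners use heuristics in this way (Nakhost and Müller 2009), whereas Asai and Wissow (2024) evaluate every generated node. In unit-cost planning, the finite values of $h^{\mathrm{FF}}$, $h^{\max}$ and goal count are at most the number of propositions. A dead-end can be given the value $R$.

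Let $L(n)$ be the set of leaves under $n$, and let $z_n$ be their smallest value. For real $x$, let $N_n(x)$ count those with $h\le x$, and put $F_n(x)=N_n(x)/|L(n)|$.

We often use the following tree. A *ladder* with values $x_0<\dots<x_H$ has height $H$. Its leftmost leaf has value $x_0$. A leaf whose lowest common ancestor with the leftmost leaf has height $i$ has value $x_i$. Thus $N(x_i)=b^i$, and every subtree is a shorter ladder or is constant.

### 2.2 Generalized Pareto Tails

We state the GP model for minimization.

**Definition 2 (GP tail).** The GP tail with threshold $\theta$, scale $\sigma_0>0$ and shape $\xi$ is
$$P(x)=\Big(1+\xi\,\frac{\theta-x}{\sigma_0}\Big)_+^{-1/\xi}\quad(x<\theta),\qquad P(x)=1\quad(x\ge\theta).$$
For $\xi=0$ the first expression means $e^{-(\theta-x)/\sigma_0}$. We also allow the degenerate tail $\mathbf 1[x\ge\theta]$, with shape $0$. A tail is *light* if $\xi\le0$ and *heavy* otherwise.

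We call $s(x)=-\ln P(x)$ the *rarity* of $x$, and the affine function $\sigma(x)=\sigma_0+\xi(\theta-x)$ the *local scale*. Wherever $0<P<1$,
$$s'(x)=-1/\sigma(x),\qquad \sigma(x)=\sigma_0e^{\xi s(x)}.\tag{1}$$
If $P$ is a GP tail and $K\ge1$, then $\min(1,KP)$ is a GP tail of the same shape.

## 3 Heuristic Search with Tail Models

We first turn the GP model into a deterministic property of a task.

**Definition 3 ($C$-Pareto task).** A GP tail $P_n$ is a *$C$-fit* of node $n$ if, for all real $x\ge0$,
$$F_n(x)\le P_n(x)\le C\max\{F_n(x),\,1/|L(n)|\}.\tag{2}$$
A task is *$C$-Pareto* if every node has a $C$-fit. It is *light* if all the fits can be chosen light.

The term $1/|L(n)|$ accounts for the finite dataset: a fit may predict up to $C$ leaves where there are none. Requiring $P_n\ge F_n$ is only a normalization, since a fit that errs in both directions can be replaced by $\min(1,KP_n)$. As little as a $1/C$ fraction of the data may lie below the threshold, and the rest is unrestricted. Def. 3 is an assumption about the entire tail, and it does not follow from the limit theorems of EVT.

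Enlarging $C$ weakens the assumption, so we take $C\ge\max(b,D,R)$ and write $c=\ln C$. We fix one fit for each node and give its quantities the subscript $n$. Note that $\theta_n\le R$.

**Lemma 1.** Let $n$ be a node of a $C$-Pareto task.

(a) For every integer $k\ge z_n$, we have $P_n(k+1)\le CF_n(k)$, and hence $s_n(k)-s_n(k+1)\le c$.

(b) If $s_n(z_n)>4c$, then $\xi_ns_n(x)\le2\ln R$ for all $x\ge z_n$.

*Proof.* (a) $P_n$ is continuous on $[z_n,\infty)$, and $F_n$ is constant and at least $1/|L(n)|$ on $[k,k+1)$. Let $x\uparrow k+1$ in Eq. 2.

(b) We may assume $\xi>0$, and we drop the subscripts. By (a), $\theta-1\ge z$ and $s(\theta-1)\le2c<s(z)/2$. Therefore
$$\xi s(z)\le\ln(1+\xi R/\sigma_0)\le\ln R+\xi s(\theta-1)\le\ln R+\xi s(z)/2.$$
Since $s$ is nonincreasing, the claim follows. ∎

Existing approaches do not exploit Def. 3, for three reasons.

**Fixing the Shape.** Suppose that the root has shape $\xi<0$. Then $P^{|\xi|}$ is nonnegative and concave on $[0,\infty)$, so $1=P(R)^{|\xi|}\le R\,P(1)^{|\xi|}$. By Lemma 1(a), a blind rollout finds a goal with probability at least $R^{-1/|\xi|}/C$. The Uniform model ($\xi=-1$) therefore describes only tasks that blind search solves in $CR$ expected evaluations. To cover rare goals, the shape must be allowed to approach zero.

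**Regret and Search Effort.** A bandit can be misled on a simple $C$-Pareto task. Let one child of the root be a ladder with values $0,\dots,D-1$, and let the other children have the constant value $D-2$. This task is light and $b^3$-Pareto, with root fit $\min(1,b^{x+2-D})$. Blind rollouts need $b^D$ expected evaluations.

With constant probability, two initial rollouts in the ladder both return $D-1$. The exploration terms of UCB1-Uniform and UCB1-Normal2 are proportional to the observed spread, so they vanish. Neither rule returns to the ladder before the exponentially large constant subtrees are exhausted.

Max-$k$ bandits (Cicirello and Smith 2005; Nishihara, Lopez-Paz, and Bottou 2016) do optimize an extremum, but over a fixed list of arms. Analyses of total search effort typically assume that $h$ is the true cost perturbed by independent noise (Huyn, Dechter, and Pearl 1980). In that setting, Asai (2026) proves lower bounds for GBFS that grow with the heaviness of the noise.

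**Extrapolating Once.** Branch and probability bound (Zhigljavsky 1990) and tail-guided search (Li, Qian, and Mou 2026) judge a region by extrapolating from its samples. They are the closest in spirit to our method. However, polynomially many rollouts reveal only logarithmic rarities, while a goal may have rarity of order $R\ln C$. We therefore extrapolate in short steps and correct the error after each one.

## 4 Extrapolating a GP Tail

We now determine how long a step can be. Let $\kappa=1$ for light tasks and $\kappa=\lceil4\ln R\rceil$ otherwise.

**Definition 4 (Steepness).** The steepness of a GP tail is $\Psi(x)=s(x)^\kappa/\sigma(x)$ where $0<P(x)<1$, and $\Psi(x)=0$ for $x\ge\theta$. A point $x$ is *regular* if $P(x)>0$ and $\xi s(x)\le\kappa/2$.

Every point to the right of a regular point is regular. By Eq. 1, at regular points below the threshold,
$$\frac{d\ln\Psi}{ds}=\frac\kappa s-\xi\ \ge\ \max\Big\{\frac{\kappa}{2s},\,|\xi|\Big\}.\tag{3}$$
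Thus $\Psi$ is continuous and nonincreasing in $x$ on the regular points. Integrating Eq. 3, for regular $y\le v<\theta$,
$$\Psi(y)\le8\Psi(v)\ \Longrightarrow\ s(y)\le64\,s(v)\ \text{ and }\ |\xi|\,(s(y)-s(v))\le\ln8.\tag{4}$$

The next lemma says that a constant factor in steepness is a safe step.

**Lemma 2 (Stability).** There is an absolute constant $A\ge4$ with the following property. Let $\delta>0$, and let $P,\tilde P$ be GP tails with $|s-\tilde s|\le\delta$ on $[v,\infty)$. Suppose that $A\kappa\delta\le\tilde s(v)<\infty$ and $|\tilde\xi|\le1/(A\delta)$. Then:

(a) $\Psi(v)\le2\tilde\Psi(v)$.

(b) $|s(y)-\tilde s(y)|\le A\delta$ for every $y\le v$ that is regular for $\tilde P$ and has $\tilde\Psi(y)\le8\tilde\Psi(v)$.

*Proof.* All implied constants below are absolute and do not depend on $A$. An affine change of $x$ multiplies both steepnesses by the same factor, so assume $v=0$ and $\tilde\sigma(0)=1$. Put
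$$t=\tfrac14\min\{\tilde s(0),1/|\tilde\xi|\}\ge A\delta/4.$$
On $[0,t]$ we have $\tilde\sigma\in[\frac34,\frac54]$, and hence $\tilde s\ge\frac23\tilde s(0)>\delta$. So $s$ is also positive and finite there, and Eq. 1 applies to both tails.

Apply the mean value theorem to $s-\tilde s$ on $[0,t/3]$ and on $[2t/3,t]$. This gives two points, at least $t/3$ apart, where $|1/\sigma-1/\tilde\sigma|\le6\delta/t\le24/A$. For large $A$ we get $\sigma\le2$, and so $|\sigma-\tilde\sigma|\le15\delta/t$, at both points. Since $\sigma-\tilde\sigma$ is affine,
$$|\sigma-\tilde\sigma|=O(\delta/t)=O(1/A)\quad\text{on }[-2016t,\,t].$$
Hence $\Psi(0)/\tilde\Psi(0)\le(1+\frac1{A\kappa})^\kappa/(1-O(1/A))\le2$ for large $A$, which is (a).

For (b), Eq. 4 gives $\tilde s(y)-\tilde s(0)\le252t$, and together with Eq. 1 it gives $\tilde\sigma\in[\frac18,8]$ on $[y,0]$. Hence $|y|\le2016t$. For large $A$, it follows that $\sigma\ge1/16$ on $[y,0]$. So $P>0$ and $|s'-\tilde s'|=O(\delta/t)$ on this interval. Integrating gives $|s(y)-\tilde s(y)|=O(\delta)$, which is at most $A\delta$ for large $A$. ∎

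From now on, set
$$\delta=\ln(4C),\qquad M=A\delta,\qquad\psi_j=2^jM^{\kappa+1}/R,\qquad J=\lceil(\kappa+1)\log_2R\rceil.$$

**Definition 5 (Easy points).** A real $x\ge z_n$ is *$j$-easy* for $n$ if $s_n(x)\le2\kappa M$ or $\Psi_n(x)\le\psi_j$.

If $s_n(z_n)\le2\kappa M$, every $x\ge z_n$ is $j$-easy. Otherwise every $x\ge z_n$ is regular, by Lemma 1(b) or by lightness. In both cases the $j$-easy points form a closed ray $[\eta_j(n),\infty)$ that contains $R$. If $\eta_j(n)>z_n$, continuity gives
$$s_n(\eta_j(n))\ge2\kappa M,\qquad\Psi_n(\eta_j(n))\ge\psi_j.\tag{5}$$

**Lemma 3.** Every $0$-easy point has rarity at most $2\kappa M$. Some $x\in[0,1)$ is $J$-easy for the root.

*Proof.* Suppose that $x\ge z_n$ has rarity $s>2\kappa M$, so that it is regular. By Eq. 1, $\min\{\sigma(x),\sigma_0\}\le R/s$. Hence
$$\sigma(x)\le R/s+\max(\xi,0)R\le2\kappa R/s<R/M,$$
and $\Psi(x)>\psi_0$. This proves the first claim.

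At the root, $z=0$. If $\theta\le1$, then $s(0)\le c$ and $0$ is $J$-easy. Otherwise, Lemma 1(a) and the mean value theorem give $x\in(0,1)$ with $1/\sigma(x)\le c$. Also $s(x)\le cR$. So $\Psi(x)\le M^{\kappa+1}R^\kappa\le\psi_J$. ∎

## 5 Search for GP Tails

Our algorithm estimates $F_n$ by a procedure with $J$ levels of nesting. The nesting follows Nested Monte Carlo Search (Cazenave 2009) and nested sequential Monte Carlo (Naesseth, Lindsten, and Schön 2015). Each level is an auxiliary particle filter (Pitt and Shephard 1999). The fact that crude counts on a tree can be turned into accurate ones is due to Sinclair and Jerrum (1989), whose method Rohatgi et al. (2025) extended to value-guided search. Those works are given the crude estimates, while we must produce them from leaf values.

Let $W$ be an odd integer, the beam width. We extend a function $f$ on $\{0,\dots,R\}$ to real $x\ge0$ by $f(x)=f(\min\{\lfloor x\rfloor,R\})$.

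**Sample$(n,j)$.** If $j=0$, return the empirical CDF of $W^\kappa$ rollouts from $n$. Otherwise, start with a beam containing $n$ with weight $1$. Until the beam consists of leaves, repeat:

1. (*expansion*) Replace each member by its $b$ children, dividing its weight equally. Call these the candidates $w$, with weights $\omega_w$. Repeated nodes count separately.
2. (*evaluation*) Compute $g_w=\text{Guide}(w,j)$ for each candidate.
3. (*selection*) For each $k\in\{0,\dots,R\}$, let $Z_k=\sum_w\omega_wg_w(k)$ and $q_k(w)=\omega_wg_w(k)/Z_k$, with $q_k$ uniform if $Z_k=0$. Let $q$ be the average of the $q_k$. The new beam consists of $W$ independent draws from $q$, where a draw $w$ has weight $\omega_w/(Wq(w))$.

Finally, evaluate the beam and return $\hat F$, where $\hat F(k)$ is the total weight of the members with $h\le k$.

**Guide$(w,j)$.** Let $\bar F$ be the pointwise median of $W$ independent calls to Sample$(w,j-1)$. A GP tail $\tilde P$ and a point $y\in[0,R]$ form a *valid prediction* if, for some $v\ge y$:

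- (i) $|\tilde\xi|\le1/M$, $\tilde s(v)\ge\kappa M$, and $y$ is regular for $\tilde P$;
- (ii) $\tilde\Psi(v)=\psi_j/8$ and $\tilde\Psi(y)\le\psi_j$;
- (iii) $\tilde P/(2C)\le\bar F\le2\tilde P$ on $[v,\infty)$;
- (iv) $|L(w)|\tilde P(y)\ge e^{2M}$.

Return $g$, where $g(k)$ is the supremum of $\bar F(k)$ and of $\tilde P(y)$ over all valid predictions with $\lfloor y\rfloor=k$. Computing this supremum uses no evaluations.

*Nested GP Search* is given $C$ and $\kappa$. It calls Sample$(\text{root},J)$ until it evaluates a goal.

**Theorem 1 (Main results).** Let $C\ge\max(b,D,R)$. For a suitable $W=C^{O(1)}$, Nested GP Search solves every light $C$-Pareto task in $C^{O(\log R)}$ expected evaluations, and every $C$-Pareto task in $C^{O(\log^2R)}$ expected evaluations. The implied constants are absolute.

The proof uses two lemmas. Call the median in Guide$(w,j)$ *good* if $\bar F\le4F_w$ everywhere and $F_w/2\le\bar F\le2F_w$ at all $(j-1)$-easy points of $w$. The algorithm does not know which points are easy. The first lemma shows that it nevertheless never extrapolates from the others.

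**Lemma 4 (No false promises).** If the median is good, then $g_w\le K_1F_w$ everywhere, where $K_1=Ce^M$.

*Proof.* Since $\bar F\le4F_w$, it suffices to bound a valid prediction $(\tilde P,y)$. Let $v$ be its associated point. By (iii), $\bar F(v)>0$, so $v\ge z_w$.

Let $v'=\max\{v,\eta_{j-1}(w)\}$. On $[v',\infty)$, goodness and Eq. 2 give $P_w/(2C)\le\bar F\le2P_w$. Together with (iii), this gives $|s_w-\tilde s|\le\delta$ there.

Suppose that $v'>v$. By Eq. 5, $\tilde s(v')\ge2\kappa M-\delta\ge\kappa M$. Then Eq. 5 and Lemma 2(a) give
$$\psi_j/2\le\Psi_w(v')\le2\tilde\Psi(v')\le2\tilde\Psi(v)=\psi_j/4,$$
which is impossible.

So $v'=v$, and Lemma 2(b) gives $P_w(y)\ge e^{-M}\tilde P(y)$. By (iv), this exceeds $C/|L(w)|$. Eq. 2 therefore forces $F_w(y)\ge P_w(y)/C\ge\tilde P(y)/K_1$. ∎

The second lemma shows that a candidate which matters at $x$ is favored by at least one threshold.

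**Lemma 5 (No hidden candidates).** Let $j\ge1$, and let $x\le R$ be $j$-easy for $n$. Suppose that $F_w(x)>0$ and that the median in Guide$(w,j)$ is good. Then some $y\in[x,R]$ satisfies
$$\frac{g_w(y)}{F_n(y)}\ge\frac1{K_2}\cdot\frac{F_w(x)}{F_n(x)},\qquad K_2=2C^2e^{128M}.$$

*Proof.* Put $M'=128M$ and $\Delta=s_w-s_n$. On $[x,\infty)$, the ratio $F_w/F_n$ is within a factor $C$ of $e^{-\Delta}$. It therefore suffices to find $y$ with
$$g_w(y)\ge F_w(y)/2\qquad\text{and}\qquad\Delta(y)\le\Delta(x)+M'.\tag{6}$$
If $\Delta(x)\ge-M'$, take $y=R$. If $x$ is $(j-1)$-easy for $w$, take $y=x$.

In the remaining case, $\Delta(x)<-M'$ and $s_n(x)>s_w(x)>2\kappa M$. So $x$ is regular for both nodes, and $\Psi_n\le\psi_j$ on $[x,\infty)$. Let $x_1=\max\{x,\eta_j(w)\}$ and $x_2=\eta_{j-1}(w)\ge x_1$. Let $y$ be the largest point of $[x_1,x_2]$ with $s_w(y)\ge s_w(x_1)-M'$.

At any point of $[x,x_2)$ where $\Delta\le0$,
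$$\Delta'=\frac{\Psi_n}{s_n^\kappa}-\frac1{\sigma_w}\le\Big(\frac{\psi_j}{\Psi_w}-1\Big)\frac1{\sigma_w}.$$
On $[x,x_1)$ we have $\Psi_w>\psi_j$, so this is at most $0$. On $[x_1,x_2)$ we have $\Psi_w>\psi_j/2$, so it is at most $-s_w'$. If $\Delta$ had a first zero in $[x,y]$, integrating up to it would give $0\le\Delta(x)+M'$, which is false. We may therefore integrate up to $y$, which proves the second part of Eq. 6.

If $y=x_2$, goodness gives the first part. Otherwise $s_w(y)=s_w(x_1)-M'$. Moreover, $x_1$ is $j$-easy and $y$ is not $(j-1)$-easy, so
$$\psi_j/2<\Psi_w(y)\le\Psi_w(x_1)\le\psi_j.$$
Integrating Eq. 3 between these two points gives $|\xi_w|\le1/M'$ and $s_w(x_1)\ge\kappa M'/2$.

Choose $v>y$ with $\Psi_w(v)=\psi_j/8$. By Eq. 4, $s_w(v)\ge s_w(x_1)/64\ge\kappa M$. Thus $(P_w,y)$ satisfies (i) and (ii). It satisfies (iii) because $v$ is $(j-1)$-easy. It satisfies (iv) because $P_w(y)=e^{M'}P_w(x_1)\ge e^{M'}/|L(w)|$. Hence $g_w(y)\ge P_w(y)\ge F_w(y)$. ∎

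*Proof of Thm. 1.* We show by induction on $j$ that the output $\hat F$ of Sample$(n,j)$ is unbiased for $F_n$ and satisfies
$$\Pr\big[\,|\hat F(x)-F_n(x)|>F_n(x)/2\,\big]\le\tfrac14\quad\text{for each $j$-easy }x\le R.\tag{7}$$
For $j=0$, Lemma 3 gives $F_n(x)\ge e^{-2\kappa M}/C$. Chebyshev's inequality proves Eq. 7 once $W\ge16Ce^{2M}$.

Let $j\ge1$. Let $X_d(k)$ be the weighted sum of $F_w(k)$ over the beam after $d$ steps. Expansion preserves this sum. Selection preserves it in expectation, because $g_w(R)>0$ and so $q(w)>0$ for every candidate. Thus $X_d(k)$ is a nonnegative martingale that starts at $F_n(k)$ and ends at $\hat F(k)$. This proves unbiasedness.

By the induction hypothesis and the inequalities of Markov and Hoeffding, each median fails to be good with probability at most $2(R+1)e^{-W/8}$. Let $E_d$ be the event that all medians in step $d+1$ are good and that $X_d(k)\le16D(R+1)F_n(k)$ for all $k$. By Markov's inequality and a union bound, some $E_d$ fails with probability at most
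$$\tfrac1{16}+2DbW(R+1)e^{-W/8}.$$
We take $W$ large enough that this is at most $1/8$.

On $E_d$, Lemma 4 gives $Z_k\le16K_1D(R+1)F_n(k)$ for all $k$. Using the threshold $k=\lfloor y\rfloor$ from Lemma 5, every candidate satisfies
$$q(w)\ge\frac{\omega_wF_w(x)}{K_3F_n(x)},\qquad K_3=16K_1K_2D(R+1)^2.$$
Condition on everything before the draws of step $d+1$, which determines $E_d$. On $E_d$, the conditional variance of $X_{d+1}(x)$ is at most
$$\frac1W\sum_w\frac{(\omega_wF_w(x))^2}{q(w)}\le\frac{K_3F_n(x)X_d(x)}W.$$
So $Y=\sum_d\mathbf 1_{E_d}\,(X_{d+1}(x)-X_d(x))$ has mean zero and variance at most $DK_3F_n(x)^2/W$. If $W\ge32DK_3$, then $|Y|>F_n(x)/2$ has probability at most $1/8$. When all the $E_d$ hold, $Y=\hat F(x)-F_n(x)$. This proves Eq. 7.

Since $e^M=(4C)^A$, all the conditions on $W$ hold for some $W=C^{O(1)}$. By Lemma 3, each call at the root has $\hat F(0)>0$, and so evaluates a goal, with probability at least $3/4$. The cost $T_j$ of a call at level $j$ satisfies $T_0=W^\kappa$ and $T_j\le DbW^2T_{j-1}+W$. Hence $T_J=C^{O(\kappa\log R)}$. ∎

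## 6 Lower Bounds

We next show that the first bound of Thm. 1 is optimal up to the constant in the exponent, and that the second is optimal up to a factor $O(\log\log R)$ in the exponent.

**Theorem 2.** Let $R$ exceed an absolute constant, and let $C\ge R$. For every randomized algorithm there are tasks with values at most $R$ and with $b,D\le C$, of the following kinds:

(a) a light $C$-Pareto task that costs $C^{\Omega(\log R)}$ expected evaluations;

(b) a $C$-Pareto task that costs $C^{\Omega(\log^2R/\log\log R)}$ expected evaluations.

Throughout, $b=\lfloor C^{1/14}\rfloor$. We build random trees with real values and round them at the end.

**Definition 6 (Safe).** For $t\ge1$, an *$(H,t,\rho)$-safe* is a random complete $b$-ary tree of height $H$ with one distinguished leaf, its *key*, and with values at least $t$ on all other leaves. It must satisfy the following.

- (S1) If the key has value $t$, the root has $N(x)\le b^{x/t}$ for all $x$.
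- (S2) For any key value in $[0,t]$, every nonconstant subtree has a nondegenerate $b^{10}$-fit. This fit is valid for all real $x$ and has $1/\sigma\le4\ln b$ below its threshold.
- (S3) Any algorithm, even one that is told when it evaluates the key, does so with probability at most $\rho$ times its expected number of evaluations.

The bound in (S1) then holds for every key value in $[0,t]$. A ladder with values $t,2t,\dots,(H+1)t$, keyed at its leftmost leaf, is an $(H,t,1)$-safe. Indeed, its sub-ladder of height $r$ has the $b^2$-fit $\min(1,b^{x/t-r})$.

Property (S3) adds up. If a tree contains several independent safes with the same $\rho$, the expected number of their keys found is at most $\rho$ times the expected total number of evaluations. To see this, apply (S3) to each safe after conditioning on all the other randomness.

**Decoys.** The first construction makes a safe harder at the price of halving its scale.

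**Lemma 6.** An $(H,2t,\rho)$-safe with $t\ge1$ yields an $(H+1,\,t,\,2\rho/(b-1))$-safe. All the new fits have shape $0$.

*Proof.* The children of the new root are a ladder with values $t,\dots,(H+1)t$ and $b-1$ independent copies of the given safe. The key of a uniformly random copy becomes the new key. The other keys are decoys and get the value $2t$.

Put $u=x/t$, and give the key any value in $[0,t]$. Then $N(x)\le1$ for $0\le u<1$, and $N(x)\le2$ for $1\le u<2$. For $u\ge2$,
$$N(x)\le b^{u-1}+(b-1)b^{u/2}\le b^u.$$
This proves (S1). The ladder gives $N(x)\ge b^{u-2}$ for $1\le u\le H+1$. So $\min(1,b^{u-H-1})$ is a $b^2$-fit of the root, which proves (S2).

For (S3), assume that the algorithm stops at the true key. Let $\pi_i$ be the probability that it finds at least $i$ keys when all $b-1$ of them answer as decoys. That run is independent of which key is true. So the real run succeeds with probability $\sum_i\pi_i/(b-1)$, and the expected number of keys it finds is
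$$\sum_{i=1}^{b-1}\pi_i\Big(1-\frac{i-1}{b-1}\Big)\ge\frac12\sum_i\pi_i.$$
This is Chebyshev's sum inequality, since both factors are nonincreasing. The left side is at most $\rho$ times the expected number of evaluations. ∎

*Proof of Thm. 2(a).* Let $D=\lfloor\log_2R\rfloor$. Start from a single leaf, which is a $(0,2^D,1)$-safe, and apply Lemma 6 $D$ times. Give the key the value $0$. All values are integers at most $2^D$, and all fits are light. By (S3), the expected cost on this random task is at least $((b-1)/2)^D$. The same then holds for some fixed task. ∎

With $b\ge4$ fixed and $R=2^D$, this construction has a constant fitting error and a cost exponential in $D$. A bound on the range of the heuristic is thus necessary for a subexponential guarantee.

**Locks.** Decoys exhaust the available scales after $\log_2R$ steps. A heavy tail has a small local scale near its threshold and a large one far from it. We use this to restore the scale of a safe while keeping it hard. Put
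$$m=\lfloor\tfrac1{30}\log_2R\rfloor,\qquad a=m^2,\qquad\tau=2^{3m},\qquad T=2^{4m}.$$
For large $R$, we have $b\ge3H^2$ whenever $H\le2^m$.

**Lemma 7.** Let $40a\le H\le2^m$ and $H_1=\lfloor H/(8a)\rfloor$. Suppose that $(r,\tau,\rho)$-safes with values at most $V$ exist for all $H_1\le r\le H$. Then there is an $(H,\,T,\,\rho+2b^{-a/2})$-safe with values at most $V+(H+3)T$.

*Proof.* **Scores.** Let $\Gamma=T+1$. A leaf has *score* $y\ge0$ if its value is
$$\phi(y)=3T+H(\Gamma-\Gamma^{y/H}).$$
The function $\phi$ is decreasing and concave, so $\phi(y)\ge(3+H-y)T$ on $[0,H]$. For large $R$,
$$|\phi'|\ge1\text{ always},\qquad|\phi'|\le\tau/(6a)\text{ on }[0,0.6H],\qquad|\phi'|\ge T\text{ on }[H,\infty).\tag{8}$$
For $\alpha\ge0$ and $\lambda>0$, the function $\min(1,b^{\alpha-\lambda y})$ of $x=\phi(y)$, extended by $1$ for $x>\phi(0)$, is a heavy GP tail. It has $1/\sigma\le\lambda\ln b$.

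**Construction.** Let $H_0=\lceil H/2\rceil$. Every node of height at least $H_0$ has a *slope* and is *ordinary* or *special*. The root is ordinary with slope $1$. A node of height $r>H_0$ and slope $\lambda$ has:

- one special child, in an independent uniformly random position, with slope $\lambda(1-1/r)$;
- $b-1$ ordinary children, with slope $\lambda$ if the parent is ordinary and $\lambda(1+2/r)$ if it is special.

By telescoping, all slopes lie in $[\frac12,4]$.

Subtrees of height $H_0$ are *blocks*. A block is *open* if its path from the root contains at least $a$ special nodes, and *masked* otherwise. An open block of slope $\lambda$ is a ladder with scores $H_0/\lambda,(H_0-1)/\lambda,\dots,0$. The new key is the best leaf of the open block reached through special children only. That block has slope $H_0/H$, so for now the key has score $H$.

A masked block of slope $\lambda$ is built from *frame nodes* of slope $\lambda$ and heights $H_1<r\le H_0$. The first child of a frame node of height $r$ is an independent $(r-1,\tau,\rho)$-safe. Its values are shifted by $\phi(r)-\tau/2$, and its key gets the value $\phi(r/\lambda)$. The other $b-1$ children are frame nodes, except that for $r=H_1+1$ they are ladders with scores $H_1,\dots,0$. Thus *only the inner keys of a masked block depend on its slope*.

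A masked block has $|\ln\lambda|\le2a/H_0\le4a/H$, so $|\lambda^{\pm1}-1|\le5a/H$. Hence, for $r\le H_0$,
$$H_1|\lambda-1|\le1,\qquad|r/\lambda-r|\le3a,\qquad r/\lambda\le0.6H.\tag{9}$$
By Eq. 8, each inner key lies in $[0,\tau]$ relative to its shift. So the inner safes satisfy (S2).

**Counting from above.** Consider a node with height $r$ and a slope $\lambda$. Let $S(y)$ count its leaves of score at least $y$, and put $B(y)=b^{r-\lambda y}$. By induction on $r$, its best score is exactly $r/\lambda$. We claim that for all $y\ge0$,
$$S\le b^3B\qquad\text{and}\qquad B\le b^7\max(S,1).\tag{10}$$
Both inequalities are clear for $y>r/\lambda$, so let $\nu=\lambda y/r\in[0,1]$.

An open block has $S\le B$. A ladder of height $H_1$ in a masked block has $S\le b^{1+H_1-\lambda y}$, by Eq. 9. By (S1) and Eq. 8, the safe attached to a frame node contributes at most
$$b^{1+(\phi(y)-\phi(r/\lambda))/\tau}\le bB.$$
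Summing over heights, all frame nodes and blocks have $S\le bHB$.

We now show that ordinary nodes of height $r$ have $S\le U_rB$, where
$$U_{H_0}=bH,\qquad U_r=(1+H/b)U_{r-1}+bH.$$
The ordinary children of such a node contribute at most $U_{r-1}B$. Its other leaves hang from a chain of special nodes. The chain node of height $r'$ has $B$-value $b^{r'(1-\nu)}\le b^{-(1-\nu)}B$. The $B$-values of its ordinary children sum to at most $b^{-2\nu}$ times this, and so to at most $B/b$. Over the whole chain, these children contribute at most $(H/b)U_{r-1}B$. The block at the end of the chain contributes at most $bHB$. This proves the recursion.

It follows that $U_r\le3bH^2\le b^2$. The same decomposition gives $S\le(Hb^2+bH)B\le b^3B$ at special nodes.

**Counting from below.** From an ordinary node, block or frame node, descend through the $b-1$ children of the same slope. Stop at height $\lceil\lambda y\rceil$, at an open block, or at height $H_1+1$, whichever comes first.

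In the first two cases, each node reached has $S$ at least $1/b$ times its own $B$. In the third case, put $y'=\min(y,H_1)$. The node's ladders or its inner key give $S\ge b^{H_1-y'-1}$, while Eq. 9 shows that its $B$ is at most $b^{H_1+2-y'}$.

Since $(1-1/b)^H\ge\frac12$, the starting node has $B\le2b^3\max(S,1)$. A special node above height $H_0$ has an ordinary child whose $B$-value is at least $b^{-3}$ times its own. This completes Eq. 10.

**Properties (S1) and (S2).** Now give the key a value in $[0,T]$. By Eq. 8, its score rises to at most $H+3$. Its ancestors of height at least $H_0$ have $B(H)=1$ and slope at most $1$, so Eq. 10 still holds. Thus $\min(1,b^{3-\lambda y})$ is a $b^{10}$-fit of every node that has a slope.

A sub-ladder of height $r$ in an open block has the $b^4$-fit $\min(1,b^{3+H_0-r-\lambda y})$, whether or not it contains the key. The same formula, with $H_1$ and $1$ in place of $H_0$ and $\lambda$, covers the ladders in masked blocks. This proves (S2).

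For $x=\phi(y)$ with $y\in[0,H]$, the root has $N(x)\le b^{3+H-y}\le b^{x/T}$. For larger $x$ we have $N(x)\le b^H\le b^{x/T}$, and below $3T$ there is only the key. This proves (S1). All values are at most $\phi(0)+V=V+(H+3)T$.

**Property (S3).** Declare success, and stop, as soon as the algorithm evaluates an inner key or any leaf of an open block. This can only help it. Since (S3) adds up, success through an inner key has probability at most $\rho$ times the expected number of evaluations.

For the other kind of success, draw inner safes in advance for every block position. Condition on them and on the algorithm's coins. Before success, no answer depends on the positions of the special children. So the algorithm follows a fixed list of $Q$ leaves, which we may assume distinct, until it meets an open block.

A given block is open with probability at most $\varepsilon=(H/b)^a\le b^{-a/2}$. The probability of meeting an open block is therefore at most $\min(1,Q\varepsilon)$. The expected number of evaluations is at least
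$$\sum_{i=0}^{Q-1}(1-i\varepsilon)_+\ge\tfrac12\min(Q,1/\varepsilon).$$
So this kind of success has probability at most $2\varepsilon$ times the expected number of evaluations. ∎

*Proof of Thm. 2(b).* Let $G_k=5(9a)^k$. We claim that for $k\le m$ and $G_k\le H\le2^m$, there is an $(H,\tau,b^{-km/2})$-safe with values at most $(k+1)(2^m+3)T$.

For $k=0$, use a ladder. To pass from $k$ to $k+1$, let $H\ge G_{k+1}$. Then $H-m\ge8aG_k\ge40a$, so Lemma 7 gives an $(H-m,\,T,\,3b^{-km/2})$-safe. Apply Lemma 6 $m$ times. The height becomes $H$, the scale becomes $T/2^m=\tau$, and the new values are at most $2^mT$. Since $3(2/(b-1))^m\le b^{-m/2}$ for large $R$, the claim follows.

Take $H=2^m$ and $k=\lfloor(m-3)/\log_2(9m^2)\rfloor$, so that $G_k\le H$. Give the key the value $0$, and round all other values up to integers. They are at most $2^{6m}\le R$.

Rounding keeps constant subtrees constant and replaces $N_n(x)$ by $N_n(\lfloor x\rfloor)$. The fits in (S2) satisfy $P_n(x)\le b^4P_n(\lfloor x\rfloor)$. So the task is $b^{14}$-Pareto, and hence $C$-Pareto. By (S3), the expected cost is at least
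$$b^{km/2}=C^{\Omega(\log^2R/\log\log R)}.$$
Some fixed task attains this average. ∎

## 7 Conclusion

EVT had been used to design bandits for planning, without a bound on the effort needed to reach a goal. We showed that if bounded integer heuristic values fit a GP tail in every subtree of a complete tree, then quasi-polynomially many evaluations are sufficient and, in the worst case, necessary. The exponent of $C$ is $\Theta(\log R)$ for light tails. With heavy tails allowed, it lies between $\Omega(\log^2R/\log\log R)$ and $O(\log^2R)$, and closing this gap remains open.

Our bounds count evaluations only, and their constants are too large for a practical planner. We have not measured how well benchmark heuristics satisfy Def. 3. The analysis does suggest a design to test: leave the shape free, extrapolate only a short distance, and use search to correct the fit.
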